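\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\wn}[1]{[\![#1]\!]}

\begin{document}

\title{Minimax Drift Estimation beyond the Nyquist Limit under Coupled Low-Rank-plus-Sparse Structure for L\'evy-Driven Ornstein--Uhlenbeck Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Running title:} Low-Rank-plus-Sparse Drift beyond Nyquist
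\end{center}

\begin{abstract}
We determine the cost of discrete sampling for a class of $d$-dimensional L\'evy-driven Ornstein--Uhlenbeck processes with well-conditioned covariances. The drift is the sum of a sparse matrix of bounded degree and an incoherent matrix of bounded rank, whose nonzero eigenvalues have a large common order $\theta\le\sqrt d$. The two components satisfy a coupling condition, and the mesh $\Delta$ is non-resonant and smaller than a constant. For horizons $T\ge d\operatorname{polylog}d$, the minimax squared Frobenius error, at constant confidence and up to constants, is
\[
T^{-1}\bigl\{d\log d+d\theta^2\Delta^2+\theta^4\one_{\{T\lesssim\theta^4\Delta^2\}}\bigr\}.
\]
This includes meshes far beyond the Nyquist limit $\theta\Delta\asymp1$, and the upper bound needs no moments beyond the second. For $\theta=\sqrt d$, the term $d^2\Delta^2$ in existing error bounds turns out to be a critical horizon: above it the cost of sampling is $d^2\Delta^2/T$, and below it the error is of order $d^2/T$. Examples show that the rate fails without coupling, without non-resonance, or under approximate structure.
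\end{abstract}

\section{Introduction}

A stationary Ornstein--Uhlenbeck (OU) process driven by a L\'evy process $Z$ solves
\begin{equation}
dX_t=-A_0X_t\,dt+dZ_t,\qquad t\ge0. \label{eq:ou}
\end{equation}
When the dimension $d$ is large, the drift $A_0$ is estimated under structural restrictions. For continuous observations, sparse drifts are treated by \citet{GM2019}, \citet{CMP2020} and \citet{DS2024}, and low-rank drifts by \citet{MPP2026}. For observations with mesh $\Delta$ over a horizon $T$, \citet{DJ2026} obtain minimax sparse rates in a high-frequency regime.

\citet{Palaisti2026} considers the discretely observed model with
\[A_0=L_0+S_0,\]
where $L_0$ has rank $r$ and $S_0$ has $s$ nonzero entries. Under $\|A_0\|_F^2=O(d)$, $\Delta\|A_0\|_F=O(1)$ and further regularity conditions, the squared Frobenius error bound stated there is
\begin{equation}
d^2\Delta^2+\frac{rd+s\log d}{T}. \label{eq:old}
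\end{equation}
It tends to zero only if $\Delta=o(1/d)$. We ask how much of the first term is unavoidable.

The low-rank component makes this question delicate. The scaling $\|A_0\|_F^2=O(d)$ allows a few common modes with eigenvalues of order $\sqrt d$, and well-conditioned covariances force such modes to oscillate. Once $\Delta\sqrt d$ is large they are aliased, because $e^{-\Delta A_0}$ determines their eigenvalues only modulo $2\pi\mathrm i/\Delta$. Replacing a mode by an alias is itself a low-rank change of the drift, so the result is again low rank plus sparse.

Aliasing is a classical identification problem \citep{Phillips1973,HS1983,KR2004}. Linear restrictions on the drift can remove it \citep{Phillips1973,Blevins2017}, and \citet{Yue2016} study sparsity for the same purpose. To our knowledge, the literature gives no minimax rate for a high-dimensional low-rank-plus-sparse drift in the aliased regime.

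We obtain such a rate when the rank of $L_0$ and the degree of $S_0$ are bounded, $L_0$ is incoherent with nonzero eigenvalues of a large order $\theta\le\sqrt d$, and the covariance, coupling and non-resonance conditions of Section~\ref{sec:model} hold. If $\Delta$ is below a constant and $T\ge d\operatorname{polylog}d$, the minimax squared error has the schematic form
\begin{equation}
\frac{d\log d}{T}+\frac{d\theta^2\Delta^2}{T}+\frac{\theta^4}{T}\,\one_{\{T\lesssim\theta^4\Delta^2\}}. \label{eq:intro_rate}
\end{equation}
The upper and lower bounds agree up to constant factors, both in size and in the location of the jump.

For $\theta=\sqrt d$, the requirement $d^2\Delta^2\to0$ is thus replaced by $d^2\Delta^2/T\to0$, and it cannot be weakened further. Take $T=d^{3/2}$ as an example. The bound \eqref{eq:old} needs $\Delta=o(d^{-1})$, and the Nyquist limit is $\Delta\asymp d^{-1/2}$. On our class, consistent estimation is possible exactly when $\Delta=o(d^{-1/4})$.

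The proof has four parts. First, a Schur complement identity shows that a fast eigenvalue $\lambda$ contributes a term of order $1/\lambda$ to the slow dynamics, which are not aliased. This is an exact form of slow--fast reduction \citep{KKO1986}. Adjacent aliases change that term by about $1/(\theta^2\Delta)$, and comparison with $T^{-1/2}$ gives the threshold in \eqref{eq:intro_rate}. Second, we isolate the term with test matrices that nearly annihilate the unknown sparse component. Their construction adapts the dual certificates of \citet{CSPW2011}. Third, we estimate linear functionals of the slow generator at rate $T^{-1/2}$, even when $T$ is close to $d$. For this we combine predictable weights in the manner of \citet{DMST2018} with sample-split power series in the manner of \citet{KL2023}. Fourth, one explicit Gaussian family gives all the lower bounds.

\section{Model, observation scheme, and parameter class}\label{sec:model}

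\subsection{Stationary L\'evy-driven OU model}

We write $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Frobenius and operator norms, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entrywise norms, and $|\cdot|$ for the Euclidean norm. The pairing $\langle W,N\rangle=\sum_{i,l}W_{il}N_{il}$ and the transpose involve no complex conjugation. The map $P_\Omega$ sets the entries outside $\Omega$ to zero.

The data are $X_k:=X_{k\Delta}$, $k=0,\ldots,n$, and $T=n\Delta$. Fix $K\ge10$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $K$.

\begin{assumption}[OU/L\'evy regularity]\label{ass:reg}
The process $Z$ is a square-integrable L\'evy martingale, and $X$ is a square-integrable stationary solution of \eqref{eq:ou} with $X_0$ independent of $Z$. With $b=K\sqrt d$, the eigenvalues of
\[
\Gamma:=\Cov(Z_1),\qquad\Sigma:=\E[X_0X_0^\top],\qquad \E[X_0X_0^\top\one_{\{|X_0|\le b\}}]
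\]
lie in $[1/K,K]$.
\end{assumption}

The Lyapunov equation $A_0\Sigma+\Sigma A_0^\top=\Gamma$ and the inequalities $K^{-2}\Sigma\preceq\Gamma\preceq K^2\Sigma$ give
\begin{equation}
\|e^{-tA_0}\|_\op\le Ke^{-t/(2K^2)},\qquad 0<\Re\lambda\le K^2/2 \label{eq:decay}
\end{equation}
for every eigenvalue $\lambda$ of $A_0$. In particular, large eigenvalues are oscillatory. The observations satisfy
\begin{equation}
X_{k+1}=\Phi X_k+\xi_{k+1},\qquad\Phi:=e^{-\Delta A_0}, \label{eq:var}
\end{equation}
where $\xi_{k+1}$ is centered, independent of the past, and has covariance at most $C\Delta I$.

\subsection{Structural conditions}

\begin{assumption}[Low-rank-plus-sparse drift]\label{ass:ls}
We have $A_0=L_0+S_0$. The matrix $S_0$ has at most $K$ nonzero entries in each row and column, and $\|S_0\|_\infty\le K$. Moreover $L_0=\theta UV^\top$, where $U,V\in\mathbb R^{d\times r}$, $1\le r\le K$, and
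\[\|U\|_\infty\vee\|V\|_\infty\le K/\sqrt d,\qquad\sigma_{\min}(V^\top U)\ge1/K.\]
\end{assumption}

\begin{assumption}[Coupling]\label{ass:coup}
The $d\times2r$ matrices $[U,S_0U]$ and $[V,S_0^\top V]$ have smallest singular value at least $1/K$.
\end{assumption}

\begin{assumption}[Non-resonance]\label{ass:res}
Let $\lambda_1,\ldots,\lambda_r$ be the $r$ eigenvalues of $A_0$ of largest modulus, and let $\mu_j=e^{-\Delta\lambda_j}$. The numbers $1,\mu_1,\ldots,\mu_r$ are at mutual distance at least $(1\wedge\theta\Delta)/K$.
\end{assumption}

Coupling says that the sparse interactions move the common modes out of their own span. Non-resonance says that sampling neither freezes a fast mode nor merges two of them. It does not bound the number of revolutions between observations.

We use entrywise incoherence in place of the restricted cancellation condition of \citet{Palaisti2026}. The coefficient defined there equals one whenever $L_0\ne0$, because $(L_0,tL_0)$ belongs to the joint cone for small $t>0$.

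Let $\mathcal P=\mathcal P_K(d,\theta,\Delta)$ be the class of models satisfying Assumptions~\ref{ass:reg}--\ref{ass:res}. Estimators may depend on $K$ and $\theta$, but not on $r$ or the law of $Z$. Throughout,
\begin{equation}
C_0\le\theta\le\sqrt d,\qquad\Delta\le1/C_0,\qquad T\ge d(\log d)^{C_0}, \label{eq:regime}
\end{equation}
where the constant $C_0$ is large and is chosen last. Then $\|A_0\|_F^2\le Cd$, and $T\ge d(\log T)^C$ for any prescribed $C$.

For the upper bound we may assume in addition that
\begin{equation}
\theta\Delta\ge c,\qquad 1,\mu_1,\ldots,\mu_r\text{ are at mutual distance at least }c. \label{eq:sep}
\end{equation}
To see this, choose $c_1\le1$ such that $c_1\|A_0\|_\op\le\theta/4$ on $\mathcal P$. If $\theta\Delta\ge c_1$, then \eqref{eq:sep} holds. Otherwise subsample to a mesh $\Delta'$ with $c_1/2\le\theta\Delta'\le c_1$. The function $e^{-z}$ is $1$-Lipschitz on $\Re z\ge0$, so Assumption~\ref{ass:res} separates $0,\lambda_1,\ldots,\lambda_r$ by $\theta/K$. Since $|e^{-z}-e^{-w}|\ge|z-w|/2$ for $|z|,|w|\le1/4$, condition \eqref{eq:sep} holds at mesh $\Delta'$. Finally, $d\theta^2\Delta'^2\le d$ and $\theta^4\Delta'^2\le d$, so the rate \eqref{eq:intro_rate} is of order $d\log d/T$ at both meshes.

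In Sections~\ref{sec:geometry}--\ref{sec:prob} we assume \eqref{eq:sep} and write $A,L,S$ for $A_0,L_0,S_0$.

\section{Joint fast--slow geometry}\label{sec:geometry}

Let $\Lambda=\diag(\lambda_1,\ldots,\lambda_r)$. The next proposition shows that these eigenvalues are simple. Let $R,Q\in\mathbb C^{d\times r}$ contain the corresponding right and left eigenvectors, with the columns of $R$ of unit length:
\[AR=R\Lambda,\qquad Q^\top A=\Lambda Q^\top,\qquad Q^\top R=I_r.\]
Define
\begin{gather*}
P:=RQ^\top,\qquad\Pi:=I-P,\qquad D:=A\Pi,\qquad F:=\Phi P,\\
H:=\Pi SR,\qquad J:=\Pi^\top S^\top Q,\qquad G:=(\Lambda-Q^\top SR)^{-1}.
\end{gather*}
The matrices in the first line are real. We call $D$ the \emph{slow generator}.

\begin{proposition}\label{prop:geom}
The eigenvalues $\lambda_1,\ldots,\lambda_r$ are simple, and the following statements hold.
\begin{enumerate}
\item[(a)] $c\theta\le|\lambda_j|\le C\theta$, $\|D\|_\op\le C$, $\|G\|_\op\le C/\theta$, and $|G_{jj}^{-1}-\lambda_j|\le C$, where $G_{jj}^{-1}$ is the reciprocal of the $j$th diagonal entry.
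\item[(b)] The matrices $[R,H]$ and $[Q,J]$ have entries $O(d^{-1/2})$ and smallest singular value at least $c$.
\item[(c)] We have
\begin{equation}
A=R\Lambda Q^\top+D,\qquad D=\Pi S\Pi+HGJ^\top. \label{eq:schur}
\end{equation}
\item[(d)] The matrix $M:=D-S$ has rank $2r$, with $\sigma_{2r}(M)\ge c$ and $\|M\|_\infty\le C/d$. The complex ranges of $M$ and $M^\top$ are those of $[R,H]$ and $[Q,J]$.
\end{enumerate}
\end{proposition}

\begin{proof}
On the circle $|z|=\theta/(2K)$, the resolvent
\[(z-L)^{-1}=z^{-1}\{I+\theta U(z-\theta V^\top U)^{-1}V^\top\}\]
has norm $O(1/\theta)$. Since $\|S\|_\op\le K^2$, it differs from $(z-A)^{-1}$ by $O(\theta^{-2})$. Put $P_0=U(V^\top U)^{-1}V^\top$, so that $L(I-P_0)=0$. Integrate both resolvents around the circle against $1$ and against $z$. The spectral projection $P$ of $A$ for the exterior then satisfies
\[\|P-P_0\|_\op\le C/\theta,\qquad\|A(I-P)\|_\op\le C.\]
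Hence $P$ has rank $r$, and the exterior eigenvalues are $\lambda_1,\ldots,\lambda_r$. By \eqref{eq:sep} they are distinct, and their projections
\[P_j=R_jQ_j^\top=P\prod_{l\ne j}\frac{\Phi-\mu_l}{\mu_j-\mu_l}\]
are bounded. Thus $\|Q\|_\op\le C$ and $G=\Lambda^{-1}+O(\theta^{-2})$. This proves (a).

The absolute row and column sums of $S$ are at most $K^2$. Therefore $(\lambda_j-S)R_j=\theta UV^\top R_j$ gives $\|R\|_\infty\le Cd^{-1/2}$. The same bound follows for $H=SR-R(Q^\top SR)$. Next, $R=PR=UR_0+O(1/\theta)$ for an $r\times r$ matrix $R_0$. Since $Q^\top R=I_r$, we have $\sigma_{\min}(R)\ge c$, and so $\sigma_{\min}(R_0)\ge c$. Assumption~\ref{ass:coup} now gives $\sigma_{\min}[R,SR]\ge c$. The matrix $[R,H]$ is obtained from $[R,SR]$ by a block triangular transformation with bounded inverse. The argument for $[Q,J]$ is the same with $A^\top$ in place of $A$. This proves (b).

The matrix $L$ has rank $r$, and $Q^\top LR=G^{-1}$ is invertible. Consequently $L=(LR)G(Q^\top L)$. Since $\Pi LR=-H$ and $Q^\top L\Pi=-J^\top$, we obtain $\Pi L\Pi=HGJ^\top$. As $D=\Pi A\Pi$, this proves (c).

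Finally, (c) gives
\[M=[R,H]\begin{pmatrix}-Q^\top SR&-I_r\\-I_r&G\end{pmatrix}[Q,J]^\top.\]
The middle factor and its inverse are bounded, because $G=O(1/\theta)$. Statement (d) follows from (b).
\end{proof}

Identity \eqref{eq:schur} is what resolves the aliasing. The slow generator can be recovered from $\Phi$, and it contains $G_{jj}\approx1/\lambda_j$.

\section{Deterministic stability bounds}\label{sec:det}

The first lemma shows that $F$ and $D$ determine the sparse component and the fast eigenvectors in a Lipschitz manner. A bar marks the quantities of a second model in $\mathcal P$; it never denotes conjugation.

\begin{lemma}\label{lem:stab}
Put $e_1=\|\bar F-F\|_F$ and $e_2=\|\bar D-D\|_\infty$. If $e_1$ is below a small constant, then $\bar r=r$. After relabelling the columns of $R$ and choosing their phases,
\begin{gather}
\max_j|\bar\mu_j-\mu_j|+\|\bar R-R\|_F+\|\bar Q-Q\|_F\le Ce_1,\label{eq:stab1}\\
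\|\bar S-S\|_\op+d^{-1/2}\|\bar S-S\|_F\le Ce_2.\label{eq:stab2}
\end{gather}
\end{lemma}

\begin{proof}
We have $(z-F)^{-1}=\Pi/z+\sum_jP_j/(z-\mu_j)$. By \eqref{eq:decay}, the nonzero eigenvalues of $F$ and $\bar F$ have modulus at least $1/2$. On circles of a small fixed radius around $0,\mu_1,\ldots,\mu_r$, the two resolvents differ by $O(e_1)$. Integration gives $\bar r=r$, $\|\bar P_j-P_j\|_\op\le Ce_1$ and $|\bar\mu_j-\mu_j|\le Ce_1$. The unit vector $\bar R_j$ is then within $Ce_1$ of $P_j\bar R_j$, which is a multiple of $R_j$. A choice of phase gives $|\bar R_j-R_j|\le Ce_1$. Since $Q_j^\top=R_j^*P_j$, where $*$ is the conjugate transpose, \eqref{eq:stab1} follows.

Let $\Omega=\supp S\cup\supp\bar S$ and $m=2r$. Outside $\Omega$, the entries of $\bar M-M$ are at most $e_2$ in modulus. Fix $(i,l)\in\Omega$. By the Cauchy--Binet formula and Proposition~\ref{prop:geom}(d),
\[\sum_{|\mathcal I|=|\mathcal J|=m}\det(dM_{\mathcal I\mathcal J})^2=d^{2m}\prod_{k\le m}\sigma_k(M)^2\ge cd^{2m}.\]
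There are at most $d^{2m}$ terms, each at most $C$. Hence at least $c'd^{2m}$ of these determinants have modulus at least $c'$, for a constant $c'>0$. Only $O(d^{2m-1})$ pairs have $i\in\mathcal I$, or $l\in\mathcal J$, or a point of $\Omega\setminus\{(i,l)\}$ in $(\mathcal I\cup\{i\})\times(\mathcal J\cup\{l\})$. Choose a pair with a large determinant and none of these properties.

The minors of $dM$ and $d\bar M$ on $(\mathcal I\cup\{i\})\times(\mathcal J\cup\{l\})$ both vanish, and their entries are bounded. In the second minor, replace every entry except $(i,l)$ by the corresponding entry of the first. This changes its value by at most $Cde_2$. The new value is $\pm d(\bar M_{il}-M_{il})\det(dM_{\mathcal I\mathcal J})$. Thus $|\bar M_{il}-M_{il}|\le Ce_2$, and so $\|\bar S-S\|_\infty\le Ce_2$. The bound on the degrees gives \eqref{eq:stab2}.
\end{proof}

The second lemma extracts $G_{jj}$ while ignoring a constant fraction of the entries of $D$.

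\begin{lemma}\label{lem:test}
There is $c_*>0$ with the following property. Suppose $\Omega$ has at most $c_*d$ points in each row and column. For each $j\le r$ there is $W\in\mathbb C^{d\times d}$ such that
\[P_\Omega W=0,\qquad\|W\|_\infty\le C/d,\qquad R^\top W=0,\qquad WQ=0,\qquad H^\top WJ=\mathbf e_j\mathbf e_j^\top,\]
where $\mathbf e_j$ is the $j$th coordinate vector of $\mathbb R^r$.
\end{lemma}

\begin{proof}
Let $u$ and $v$ be the minimum-norm solutions of $[R,H]^\top u=(0,\mathbf e_j)$ and $[Q,J]^\top v=(0,\mathbf e_j)$. Let $\Pi_1$ and $\Pi_2$ be the real orthogonal projections onto the ranges of $M$ and $M^\top$. By Proposition~\ref{prop:geom}(b) and (d), the entries of $uv^\top$, $\Pi_1$ and $\Pi_2$ are $O(1/d)$.

Put $\mathcal TN=\Pi_1N+N\Pi_2-\Pi_1N\Pi_2$. If $N$ is supported on $\Omega$, then $\|\mathcal TN\|_\infty\le Cc_*\|N\|_\infty\le\|N\|_\infty/2$ for small $c_*$. Hence the equation $N-P_\Omega\mathcal TN=P_\Omega(uv^\top)$ has a solution supported on $\Omega$ with $\|N\|_\infty\le C/d$. Set
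\[W=uv^\top-N+\mathcal TN=uv^\top-(I-\Pi_1)N(I-\Pi_2).\]
The first expression gives the first two properties, and the second gives the other three.
\end{proof}

\section{Probabilistic bounds for the sampled L\'evy--OU process}\label{sec:prob}

\subsection{Estimation of linear functionals}

A \emph{window} is a union of consecutive sampling intervals. We ignore the rounding of window lengths, which affects only constants. For a given window, let $\mathcal F$ be the past at its starting time, and let $\mathcal G$ be the event that all its observations satisfy $|X_k|\le T^2$. Write
\[\wn{Y}:=\bigl(\E[\,\|Y\|_F^2\one_{\mathcal G}\mid\mathcal F]\bigr)^{1/2}\]
for a random scalar or matrix $Y$. Since $\Delta\ge cd^{-1/2}$, Markov's inequality gives
\begin{equation}
\mathbb P\Bigl(\max_{k\le n}|X_k|>T^2\Bigr)\le(n+1)Kd/T^4\le C/T. \label{eq:global}
\end{equation}

\begin{definition}\label{def:est}
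A real estimator $\widehat N$ of a real $d\times d$ matrix $N$, computed from a window, has \emph{accuracy} $\sigma$ if
\[\wn{\langle W,\widehat N-N\rangle}\le\sigma\|W\|_F\quad\text{almost surely}\]
for every $W$ and every model in $\mathcal P$. The matrix $N$ is \emph{estimable at scale} $a$ if, for some constant $C$, every window of length $t\ge d(\log T)^C$ provides an estimator with accuracy $Ca/\sqrt t$.
\end{definition}

Accuracy is a bound on a conditional second-moment matrix. It therefore extends to complex and to $\mathcal F$-measurable $W$. Summing over entries gives
\begin{equation}
\wn{N_1(\widehat N-N)N_2}\le\sigma\|N_1\|_F\|N_2\|_F \label{eq:sandwich}
\end{equation}
for $\mathcal F$-measurable $N_1$ and $N_2$.

Suppose $\widehat N_1$ and $\widehat N_2$ come from consecutive windows and have errors $E_1,E_2$ and accuracies $\sigma_1,\sigma_2$. The error of $\widehat N_1\widehat N_2$ is $E_1N_2+N_1E_2+E_1E_2$. Write $\langle W,E_1E_2\rangle=\langle E_1^\top W,E_2\rangle$, condition on the past of the second window, and apply \eqref{eq:sandwich} to $W^\top E_1$. On the union of the windows, the product has accuracy
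\begin{equation}
\sigma_1\|N_2\|_\op+\sigma_2\|N_1\|_\op+\sigma_1\sigma_2\sqrt d. \label{eq:product}
\end{equation}

\subsection{The transition matrix}

\begin{lemma}\label{lem:Phi}
The matrix $\Phi$ is estimable at scale $\Delta$.
\end{lemma}

\begin{proof}
Index the window from zero and put $x_k=X_k\one_{\{|X_k|\le2b\}}$. For deterministic step sizes $\eta_k$ and a number of steps $k_*$, both specified below, define
\[Y_0=I,\qquad w_k=\eta_kY_k^\top x_k,\qquad Y_{k+1}=Y_k-x_kw_k^\top,\qquad\widehat\Phi=\sum_{k<k_*}X_{k+1}w_k^\top.\]
Since $X_kw_k^\top=x_kw_k^\top$, equation \eqref{eq:var} gives
\begin{equation}
\widehat\Phi-\Phi=\sum_{k<k_*}\xi_{k+1}w_k^\top-\Phi Y_{k_*}. \label{eq:Phi_error}
\end{equation}
Group the steps into blocks of $m=\lceil C_1\Delta^{-1}\log T\rceil$ steps. Within each block use a constant step size $\eta\le1/(4mb^2)$. For $v\in\mathbb R^d$ put $v_k=Y_kv$. Then $v_{k+1}=v_k-\eta x_kx_k^\top v_k$, and hence
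\begin{equation}
\eta^{-1}(w_k^\top v)^2=\eta(x_k^\top v_k)^2\le|v_k|^2-|v_{k+1}|^2. \label{eq:energy}
\end{equation}

Consider a block that starts at $k_0$ with $|X_{k_0}|\le T^2$. Let $X'$ solve \eqref{eq:ou} from that time, with the same noise and an independent stationary initial value. By \eqref{eq:decay}, if $C_1$ is large, the conditional $L^2$ norm of $X_k-X_k'$ is at most $1/T$ in the second half of the block. The map $g(x)=x\min\{1,(2-|x|/b)_+\}$ is $3$-Lipschitz. For a unit vector $u$,
\[|u^\top x_k|\ge|u^\top g(X_k)|\ge|u^\top X_k'|\one_{\{|X_k'|\le b\}}-3|X_k-X_k'|.\]
Assumption~\ref{ass:reg} therefore gives $\E[x_kx_k^\top\mid\mathcal F_{k_0}]\succeq cI$ in the second half of the block.

In the following sums the index runs over the block. We have $|v_k-v_{k_0}|\le2b\eta\sum_l|x_l^\top v_l|$ and $4mb^2\eta\le1$. By the Cauchy--Schwarz inequality, $\sum_k(x_k^\top v_{k_0})^2\le4\sum_k(x_k^\top v_k)^2$. Together with \eqref{eq:energy}, this yields
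\begin{equation}
\E[|v_{k_0+m}|^2\mid\mathcal F_{k_0}]\le(1-c_2\eta m)|v_{k_0}|^2 \label{eq:contract}
\end{equation}
for a constant $c_2>0$.

Now run $\lceil2\log T\rceil$ stages. Stage $i$ has $n_i=m\lfloor t/(2i^2m\Delta)\rfloor$ steps, each of size $2/(c_2n_i)$. The stages fit into the window, and the step sizes are admissible when $t\ge Cd\log^3T$. For the analysis, set $Y_k$ to zero from the first block that starts outside the ball of radius $T^2$. This keeps the weights predictable and changes nothing on $\mathcal G$. Inequalities \eqref{eq:energy} and \eqref{eq:contract} then hold in every block.

After stage $i$, the conditional mean of $|v_k|^2$ is at most $e^{-2i}|v|^2$. Summing \eqref{eq:energy} within each stage gives
\[\E\Bigl[\sum_k(w_k^\top v)^2\Bigm|\mathcal F\Bigr]\le\sum_i\frac{2e^{-2(i-1)}}{c_2n_i}|v|^2\le\frac{C\Delta}{t}|v|^2.\]
Apply this to the rows of $W$. The pairing of $W$ with the martingale in \eqref{eq:Phi_error} has conditional second moment at most
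\[C\Delta\,\E\Bigl[\sum_k|Ww_k|^2\Bigm|\mathcal F\Bigr]\le C\Delta^2\|W\|_F^2/t.\]
Finally, $\E[\|\Phi Y_{k_*}\|_F^2\mid\mathcal F]\le CdT^{-4}\le C\Delta^2/t$.
\end{proof}

\subsection{The fast projection and the slow generator}

\begin{lemma}\label{lem:D}
The matrices $P$ and $F$ are estimable at scale $\Delta$, and $D$ is estimable at scale $1$. Moreover, every window of length $t\ge d(\log T)^C$ provides an estimator $\widetilde F$ with $\wn{\widetilde F-F}\le C\Delta\sqrt{d/t}$.
\end{lemma}

\begin{proof}
By \eqref{eq:product}, a fixed polynomial in bounded matrices that are estimable at scale $\Delta$ is again estimable at scale $\Delta$.

The same holds for $\sum_{j\ge0}a_jN^j$, provided $N$ is estimable at scale $\Delta$, $\|N\|_\op\le1/4$ and $a_j\in[-1,1]$. To see this, compute $\widehat N_j$ on consecutive windows of length $t/(2j^2)$, for $j\le\lceil2\log T\rceil$. Their accuracies satisfy $\sigma_j\le Cj\Delta/\sqrt t\le1/(4\sqrt d)$, after an increase of the exponent in Definition~\ref{def:est}. By \eqref{eq:product}, the accuracy $\tau_j$ of $\widehat N_1\cdots\widehat N_j$ obeys
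\[\tau_j\le\tau_{j-1}/2+4^{1-j}\sigma_j,\qquad\tau_0=0.\]
Hence $\sum_j\tau_j\le C\Delta/\sqrt t$. The omitted tail of the series has Frobenius norm at most $\sqrt d\,T^{-2}\le C\Delta/\sqrt t$.

By \eqref{eq:decay} and \eqref{eq:sep}, the $\mu_j$ lie within $C\Delta$ of a fixed arc $\{|z|=1,\ |z-1|\ge c/2\}$. The union of this arc and $\{1\}$ has connected complement. By Runge's theorem, there is a polynomial $p$ within $\varepsilon$ of $1$ on the arc and within $\varepsilon$ of $-1$ at $z=1$. By symmetry, its coefficients can be taken real. Then
\[p(\Phi)=\sum_jp(\mu_j)P_j+p(e^{-\Delta D})\Pi=2P-I+O(\varepsilon)+O_p(\Delta).\]
Fix $\varepsilon$ small, and then take $C_0$ large. Since $(2P-I)^2=I$, the matrix $N=I-p(\Phi)^2$ has norm at most $1/4$. The spectrum of $p(\Phi)$ is near $1$ on the range of $P$ and near $-1$ on the range of $\Pi$. Therefore
\[2P-I=p(\Phi)(I-N)^{-1/2}=p(\Phi)\sum_{j\ge0}\binom{2j}{j}4^{-j}N^j.\]
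This proves the claims for $P$ and for $F=\Phi P$. The matrix $N'=(I-\Phi)\Pi=I-e^{-\Delta D}$ has norm $O(\Delta)$, and $\Delta D=\sum_{j\ge1}(N')^j/j$. This proves the claim for $D$.

For the last assertion, let $\ell=\lceil\log_2d\rceil$. On the first half of the window, compute consecutive estimators $\widehat P_1,\ldots,\widehat P_\ell$ with accuracies $\sigma_j$ as above. Put $\Psi_j=\widehat P_1\cdots\widehat P_j$ and $\Psi_0=I$. Let $q_j=\wn{\Psi_j}$ and $\beta_j=\wn{\Psi_jP-P}$, both taken over the first $j$ subwindows. From $\Psi_j=\Psi_{j-1}P+\Psi_{j-1}(\widehat P_j-P)$ and \eqref{eq:sandwich},
\[q_j\le\|P\|_F+\beta_{j-1}+q_{j-1}/4,\qquad\beta_j\le\beta_{j-1}+C\sigma_jq_{j-1}.\]
Here $q_0=\sqrt d$ and $\beta_0=0$. As long as the preceding $\beta$'s are at most one, $q_j\le4^{-j}\sqrt d+C$, and so
\[\beta_j\le C\Delta t^{-1/2}(\sqrt d+\ell^2)\le C\Delta\sqrt{d/t}\le1.\]
By induction these bounds hold up to $j=\ell$, and $q_\ell\le C$. Compute an estimator $\widehat F$ of $F$ on the second half, and set $\widetilde F=\Psi_\ell\widehat F$. Its error is $(\Psi_\ell P-P)F+\Psi_\ell(\widehat F-F)$. One more application of \eqref{eq:sandwich} completes the proof.
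\end{proof}

\section{Main minimax bounds}\label{sec:main}

For $\kappa>0$, define
\[\psi(\kappa):=\frac1T\Bigl\{d\log d+d\theta^2\Delta^2+\theta^4\one_{\{T\le\kappa\theta^4\Delta^2\}}\Bigr\}.\]

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
For $K\ge10$ and $\delta\in(0,1)$ there are constants $C_0$ and $C$, depending only on $K$ and $\delta$, with the following property. Under \eqref{eq:regime}, an estimator $\widehat A$ that does not depend on $\delta$ satisfies
\[\sup_{\mathcal P}\mathbb P\bigl(\|\widehat A-A_0\|_F^2>C\psi(C)\bigr)\le\delta.\]
\end{theorem}

\begin{proof}
We may assume \eqref{eq:sep}, and we keep the notation $A,S$. Constants in this proof may depend on $\delta$. Divide $[0,T]$ into four equal windows, and put
\[\epsilon_1=\Delta\sqrt{d/T},\qquad\epsilon_2=\sqrt{(\log d)/T}.\]
The exceptional events are the one in \eqref{eq:global}, one of probability at most $1/d$, and three obtained from Markov's inequality at level $\delta/4$. Their total probability is at most $\delta$. The error bounds below hold outside these events.

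\emph{Step 1: a pilot model.} On the first window, Lemma~\ref{lem:D} gives $\|\widetilde F-F\|_F\le C\epsilon_1$. Divide the second window into $\ell$ equal parts, where $\ell$ is the least odd integer above $3\log_2d$. Estimate $D$ on each part, and let $\widetilde D$ be the entrywise median.

For a given entry and part, the conditional probability that $\mathcal G$ holds and the error exceeds $C\epsilon_2$ is at most $1/16$. The probability that this happens on half of the parts is at most $2^\ell16^{-\ell/2}\le d^{-3}$. A union bound gives $\|\widetilde D-D\|_\infty\le C\epsilon_2$.

Choose a model in $\mathcal P$, together with its decomposition, that minimizes
\[\|\bar F-\widetilde F\|_F/\epsilon_1+\|\bar D-\widetilde D\|_\infty/\epsilon_2\]
to within $1$. The choice is measurable if it is made from a countable family whose pairs $(\bar F,\bar D)$ are dense. Lemma~\ref{lem:stab} applies with $e_i\le C\epsilon_i$. It also yields
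\begin{equation}
\|\bar H-H\|_F+\|\bar J-J\|_F\le C(\epsilon_1+\epsilon_2). \label{eq:HJ}
\end{equation}

\emph{Step 2: screening the sparse component.} Compute an estimator $\widehat D$ of $D$ on the third window, and put $h=\lfloor c_*d\rfloor$. Let $\Omega$ consist of the positions at which $|\widehat D_{il}|$ is among the $h$ largest both in its row and in its column. Ties are broken in a fixed order.

By Proposition~\ref{prop:geom}(d), the matrix $N=\widehat D-S$ satisfies $\wn{N_{il}}\le C(T^{-1/2}+d^{-1})$. Suppose $(i,l)\notin\Omega$. Then its row or its column contains at least $h-K\ge h/2$ positions at which $S$ vanishes and $|N|\ge|\widehat D_{il}|$. Consequently
\[|S_{il}|\le|N_{il}|+\frac2h\Bigl(\sum_k|N_{ik}|+\sum_k|N_{kl}|\Bigr).\]
Sum the right-hand side over the at most $Kd$ points of $\supp S$ and apply Markov's inequality. This gives
\begin{equation}
\|P_{\Omega^c}S\|_1\le Cd\,(T^{-1/2}+d^{-1}). \label{eq:missed}
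\end{equation}

\emph{Step 3: estimating $G_{jj}$.} Let $W_j$ be the matrix of Lemma~\ref{lem:test} for the pilot model and the set $\Omega$. Conditionally on the first three windows, $\bar S$ is a known bounded matrix and $\|W_j\|_F\le C$. By Lemma~\ref{lem:D} and \eqref{eq:product}, the fourth window provides numbers $\widehat g_j$ such that
\[\max_j|\widehat g_j-\langle W_j,D-\Pi\bar S\Pi+\bar S\rangle|\le CT^{-1/2}.\]
Put $S'=S-\bar S$. Identity \eqref{eq:schur} gives
\[D-\Pi\bar S\Pi+\bar S=HGJ^\top+S-R(Q^\top S')-(\Pi S'R)Q^\top.\]
We pair each term with $W_j$. By \eqref{eq:HJ}, the first gives
\[\langle H^\top W_jJ,G\rangle=G_{jj}+O\{(\epsilon_1+\epsilon_2)/\theta\}.\]
The second gives $O(T^{-1/2}+d^{-1})$ by \eqref{eq:missed}, because $W_j$ vanishes on $\Omega$ and has entries $O(1/d)$. Since $\bar R^\top W_j=0$ and $W_j\bar Q=0$, we have $\|R^\top W_j\|_F+\|W_jQ\|_F\le C\epsilon_1$. Also $\|S'\|_\op\le C\epsilon_2$. The last two terms thus give $O(\epsilon_1\epsilon_2)=O(T^{-1/2})$. Altogether,
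\[|\widehat g_j-G_{jj}|\le C\{T^{-1/2}+d^{-1}+(\epsilon_1+\epsilon_2)/\theta\}.\]
Under \eqref{eq:regime}, this is at most $|G_{jj}|/2$. Proposition~\ref{prop:geom}(a) and $\theta^2\le d$ now give
\begin{equation}
|1/\widehat g_j-\lambda_j|\le C\{1+\theta^2T^{-1/2}+\theta(\epsilon_1+\epsilon_2)\}. \label{eq:coarse}
\end{equation}

\emph{Step 4: choosing the alias.} Let $\widehat\lambda_j$ be a solution of $e^{-\Delta\lambda}=\bar\mu_j$ nearest to $1/\widehat g_j$. By \eqref{eq:stab1}, some solution $\lambda_j'$ is within $C\epsilon_1/\Delta\le C\theta\epsilon_1$ of $\lambda_j$. By \eqref{eq:coarse}, there is a constant $C_2$ such that
\begin{equation}
|\widehat\lambda_j-\lambda_j'|\le2|1/\widehat g_j-\lambda_j'|\le C_2\{1+\theta^2T^{-1/2}+\theta(\epsilon_1+\epsilon_2)\}. \label{eq:round}
\end{equation}
The left-hand side is either zero or at least $2\pi/\Delta$. We have $C_2\le1/\Delta$. If $T>C_2^2\theta^4\Delta^2$, we also have $C_2\theta^2T^{-1/2}\le1/\Delta$. When the left-hand side is nonzero, these terms can be absorbed into it. In either case,
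\begin{equation}
|\widehat\lambda_j-\lambda_j|\le C\theta(\epsilon_1+\epsilon_2)+C\theta^2T^{-1/2}\one_{\{T\le C_2^2\theta^4\Delta^2\}}. \label{eq:fine}
\end{equation}

\emph{Step 5: reconstruction.} With $\widehat\Lambda=\diag(\widehat\lambda_j)$, set
\[\widehat A=\Re\bigl\{\bar R\widehat\Lambda\bar Q^\top+\bar\Pi\bar S\bar\Pi+\bar H(\widehat\Lambda-\bar Q^\top\bar S\bar R)^{-1}\bar J^\top\bigr\},\]
and set $\widehat A=0$ if any required inverse does not exist. By \eqref{eq:fine} and \eqref{eq:regime}, $|\widehat\lambda_j|\ge|\lambda_j|/2$, so the displayed inverse is $O(1/\theta)$. Compare with \eqref{eq:schur}, using Lemma~\ref{lem:stab} and \eqref{eq:HJ}:
\[\|\widehat A-A\|_F\le C\bigl(\theta\epsilon_1+\sqrt d\,\epsilon_2+\|\widehat\Lambda-\Lambda\|_F\bigr).\]
Substituting \eqref{eq:fine} and using $\theta\le\sqrt d$ proves the theorem.
\end{proof}

Step 2 is allowed to discard a constant fraction of all entries, and it does not attempt to recover the support of $S_0$. This is why no logarithm enters the threshold.

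\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
There are numerical constants $C_0$ and $c>0$ such that, for $K\ge10$ and under \eqref{eq:regime},
\[\inf_{\widehat A}\sup_{\mathcal P}\mathbb P\bigl(\|\widehat A-A_0\|_F^2\ge c\psi(c)\bigr)\ge\frac13.\]
This remains true if $Z$ is known to be a Brownian motion with covariance $2I$.
\end{theorem}

\begin{proof}
We use a standard consequence of the inequalities of Pinsker and Fano \citep[Chapter~2]{Tsybakov2009}. Suppose $m\ge2$ parameters are at mutual distance at least $2\rho$, and their pairwise Kullback--Leibler divergences are at most $(\log m)/10$. Then every estimator has error at least $\rho$ with probability at least $1/3$ at one of them.

\emph{The family.} Take seven disjoint blocks of $p=\lfloor d/8\rfloor$ coordinates. Let $f_1,\ldots,f_4$ be the normalized indicators of the first four. Let $N_0$ be the skew-symmetric matrix that maps blocks 1 and 2 coordinatewise onto blocks 3 and 4, maps them back with a minus sign, and vanishes elsewhere. For a bijection $\pi$ from block 5 to block 6, define the skew-symmetric matrix $N_\pi$ in the same way. Let $z$ be a vector with entries $\pm p^{-1/2}$ on block 7 and zeros elsewhere.

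For $a,\epsilon\in[0,1/2]$ and $\omega\in[\theta/2,\theta]$, put
\[N=N_0+aN_\pi,\qquad E=[\sqrt{1-\epsilon^2}f_1+\epsilon z,\ f_2],\qquad\Xi=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.\]
Then $E^\top E=I_2$, and $H:=NE=[\sqrt{1-\epsilon^2}f_3,\ f_4]$ satisfies $E^\top H=0$. With $\Pi=I-EE^\top$, define
\begin{equation}
A=I+\omega E\Xi E^\top+\Theta,\qquad\Theta=\Pi N\Pi+\omega^{-1}H\Xi H^\top. \label{eq:family}
\end{equation}
The matrix $A-I$ is skew-symmetric. Hence the stationary law is $\mathcal N(0,I)$, and Assumption~\ref{ass:reg} holds.

Since $N=\Pi N\Pi+HE^\top-EH^\top$, expansion of the product gives
\[A=(I+N)+\omega V\Xi V^\top,\qquad V=E+\omega^{-1}H\Xi.\]
Thus Assumption~\ref{ass:ls} holds with $S=I+N$ and $U=(\omega/\theta)V\Xi$. The matrices $[V,SV]$ and $[V,S^\top V]$ equal $[E,E\pm H]+O(1/\theta)$, so their smallest singular values exceed $1/2$. This gives Assumption~\ref{ass:coup}.

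The fast eigenvalues are exactly $1\pm\mathrm i\omega$. Choose $\omega_0\in[\theta/2,3\theta/4]$ with $|\sin(\omega_0\Delta)|\ge(1\wedge\theta\Delta)/9$. This is possible because $\omega_0\Delta$ ranges over an interval of length $\theta\Delta/4$. The distances in Assumption~\ref{ass:res} are at least $e^{-\Delta}|\sin(\omega\Delta)|$. That assumption therefore holds whenever $\omega\equiv\omega_0$ modulo $2\pi/\Delta$.

\emph{Divergences.} The transition law is $\mathcal N(\Phi x,(1-e^{-2\Delta})I)$, where
\[e^\Delta\Phi=E(e^{-\Delta\omega\Xi}-I_2)E^\top+e^{-\Delta\Theta}.\]
The exponential map is $1$-Lipschitz in Frobenius norm on skew-symmetric matrices. For two members of the family with $\omega\equiv\omega'$ modulo $2\pi/\Delta$, it follows that
\begin{equation}
\mathrm{KL}=\frac{n\|\Phi-\Phi'\|_F^2}{2(1-e^{-2\Delta})}\le CT\Bigl\{\frac{|e^{\mathrm i\omega\Delta}-1|^2}{\Delta^2}\|E-E'\|_F^2+\|\Theta-\Theta'\|_F^2\Bigr\}. \label{eq:KL}
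\end{equation}

\emph{The sparse term.} Take $\omega=\omega_0$ and $\epsilon=0$, and vary $\pi$. At most $p!/\lceil p/2\rceil!$ bijections agree with a given one in at least $p/2$ places. A greedy choice gives $\lceil p/2\rceil!$ bijections at mutual Hamming distance at least $p/2$. Their drifts satisfy $\|A-A'\|_F^2\ge a^2p$, and $\mathrm{KL}\le CTa^2p$. Taking $a^2=c(\log d)/T$ gives the lower bound $cd\log d/T$.

\emph{The eigenvector term.} Take $\omega=\omega_0$ and $a=0$, and vary $z$. The Varshamov--Gilbert bound gives $2^{p/8}$ vectors with $|z-z'|^2\ge1/2$. The vector $Af_2$ equals $f_2$ minus $\omega$ times the first column of $E$, so $\|A-A'\|_F\ge c\theta\epsilon$. Also $\|E-E'\|_F+\|\Theta-\Theta'\|_F\le C\epsilon$, so $\mathrm{KL}\le CT\epsilon^2/\Delta^2$. Taking $\epsilon^2=cd\Delta^2/T$ gives the lower bound $cd\theta^2\Delta^2/T$.

\emph{The aliasing term.} Take $a=\epsilon=0$, and compare $\omega_0$ with
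\[\omega'=\omega_0+\frac{2\pi}\Delta\Bigl\lfloor\frac{c_3\theta^2\Delta}{2\pi\sqrt T}\Bigr\rfloor,\]
where $c_3\le1/4$ is a small constant. If $T\le(c_3/2\pi)^2\theta^4\Delta^2$, then $\omega'-\omega_0$ lies between $c_3\theta^2/(2\sqrt T)$ and $c_3\theta^2/\sqrt T\le\theta/4$. We have $E=E'$ and
\[\|A-A'\|_F\ge\omega'-\omega_0,\qquad\|\Theta-\Theta'\|_F\le C(\omega'-\omega_0)/\theta^2.\]
Thus $\mathrm{KL}\le Cc_3^2$, which gives the lower bound $c\theta^4/T$.

The largest of the three terms of $\psi$ is at least one third of their sum. This completes the proof.
\end{proof}

\begin{corollary}\label{cor:consistency}
Fix $K\ge10$ and $\varepsilon>0$. Let $d\to\infty$, $\Delta\to0$, $T\ge d^{1+\varepsilon}$ and $\theta=\sqrt d$. There is an estimator with $\|\widehat A-A_0\|_F\to0$ in probability, uniformly over $\mathcal P$, if and only if
\[d^2\Delta^2/T\to0.\]
\end{corollary}

\begin{proof}
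For every $\delta$, condition \eqref{eq:regime} eventually holds. If $d^2\Delta^2/T\to0$, the indicator in Theorem~\ref{thm:upper} eventually vanishes and the other two terms tend to zero. Conversely, $\psi(c)\ge d^2\Delta^2/T$ in Theorem~\ref{thm:lower}.
\end{proof}

The same family shows what is lost when the structural conditions are removed.

\begin{proposition}\label{prop:necessary}
Assume \eqref{eq:regime} and $\theta\Delta\ge8\pi$. In each case below, every estimator has the stated squared error with probability at least $1/3$ at some model of the enlarged class.
\begin{enumerate}
\item[(a)] Without Assumption~\ref{ass:coup}, the squared error is at least $c\theta^2$, however large $T$ is.
\item[(b)] Without Assumption~\ref{ass:res}, the squared error is at least $cd\theta^2/T$.
\item[(c)] Suppose Assumption~\ref{ass:reg} is kept, but $A_0$ need only be within Frobenius distance $2/\theta$ of a drift in $\mathcal P$. Then the squared error is at least $c\theta^2$, however large $T$ is.
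\end{enumerate}
\end{proposition}

\begin{proof}
For (a) and (c), take $a=\epsilon=0$ and $\omega'=\omega_0+(2\pi/\Delta)\lfloor\theta\Delta/(8\pi)\rfloor$. Then $\theta/8\le\omega'-\omega_0\le\theta/4$.

The drifts $I+\omega_0E\Xi E^\top$ and $I+\omega'E\Xi E^\top$ satisfy every assumption except coupling, and they give the observations the same law. This proves (a).

For (c), start from \eqref{eq:family} at $\omega_0$, and replace $\omega_0$ by $\omega'$ in the term $\omega E\Xi E^\top$ only. The law of the observations is unchanged. The new drift is within $\sqrt2\,|1/\omega_0-1/\omega'|\le2/\theta$ of \eqref{eq:family} at $\omega'$.

For (b), choose $\omega\in[\theta/2,\theta]$ with $\omega\Delta\in2\pi\mathbb Z$. The first term of \eqref{eq:KL} vanishes. The argument for the eigenvector term then applies with $\epsilon^2=cd/T$.
\end{proof}

\section{Discussion}

Each term of the minimax rate has its own source. The term $d\log d/T$ comes from the unknown sparse component. The term $d\theta^2\Delta^2/T$ comes from the fast eigenvectors: one sampling step rotates them through a bounded apparent angle, while their error enters the drift multiplied by $\theta$. The last term comes from the unknown number of revolutions between observations. That number is an integer, so its contribution disappears once $T$ exceeds a constant multiple of $\theta^4\Delta^2$.

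For $\theta=\sqrt d$, the first term of \eqref{eq:old} reflects a real bias of the Euler pseudo-likelihood. Without filtering or penalties, its population minimizer is $(I-\Phi)/\Delta$. The squared distance of this matrix from $A_0$ is at least of order $\theta^4\Delta^2$ when $\theta\Delta$ is small. For the statistical problem on $\mathcal P$, the same quantity is a critical horizon. When that horizon lies in the range \eqref{eq:regime}, the minimax squared error falls from order $\Delta^{-2}$ to order one as $T$ crosses it.

Proposition~\ref{prop:necessary}(c) also limits oracle inequalities for approximate structure. Beyond the Nyquist limit, an approximation error of order $1/\theta$ can cause an estimation error of order $\theta$. A squared approximation term added to Theorem~\ref{thm:upper} would therefore need a factor of order at least $\theta^4$.

Several questions remain open. We have not determined the dependence on a growing rank or degree, or the rate for horizons below $d\operatorname{polylog}d$. At resonant meshes we have proved only a lower bound. Finally, the pilot in Step 1 is defined by a nonconvex minimization, and we do not claim that it can be computed in polynomial time.

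\end{document}
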